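\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\relint}{relint}
\newcommand{\ri}{\relint(\Delta^K)}
\newcommand{\mycase}[1]{\par\medskip\noindent\underline{\textbf{Case #1:}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof of the Sharp Pinsker Inequality\\ for Bregman Divergences of Negative Tsallis Entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $D_\alpha$ be the Bregman divergence of the negative $\alpha$-Tsallis entropy.
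Beretta, Cesari, and Colomboni found, for all real $\alpha$ and all $K\ge2$, the best constant in the inequality
\[
    D_\alpha(p\Vert q)\ge\frac{C_{\alpha,K}}{2}\cdot\norm{p-q}_1^2
\]
between positive probability vectors with $K$ entries.
Their proof solves a sequence of nested minimization problems.
We prove the full theorem without them.
After the usual Taylor expansion, the range $\alpha\le1$ takes one application of Jensen's inequality.
The range $1<\alpha\le2$, including the correction for odd $K$, takes one application of H\"older's inequality with a fixed vector of weights.
For $\alpha>2$, a single direction decides the answer.
\end{abstract}

\section{Introduction and Related Works}

A probabilistic forecast $q$ of an outcome with law $p$ is commonly judged by its excess risk under a proper loss \citep{GR07}.
For the log loss this excess risk is the Kullback--Leibler divergence, and the Pinsker inequality
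\[
    D_{\mathrm{KL}}(p\Vert q)\ge\tfrac12\cdot\norm{p-q}_1^2
\]
shows that a good forecast is close to the truth in total variation.
For the Tsallis loss of order $\alpha$, the excess risk is the Bregman divergence $D_\alpha$ of the negative Tsallis entropy.
Up to normalization, this is the density power divergence \citep{BHHJ98}, or $\beta$-divergence \citep{FI11}.
It also governs online algorithms with Tsallis regularization \citep{ZS21}.

\citet[Theorem~8]{BCC26} determined the sharp Pinsker constant $C_{\alpha,K}$ of $D_\alpha$ on $K$ outcomes (see Table~\ref{tab:regimes}).
To our knowledge, theirs is the only proof of the full statement so far.
It starts by expressing $C_{\alpha,K}$ through the infimum of the Hessian form $\sum_k v_k^2\gamma_k^{\alpha-2}$ over base points $\gamma$ and normalized zero-sum directions $v$.
Most of the work concerns $\alpha\le2$, where it solves three nested problems.
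\begin{enumerate}
\item It minimizes over $\gamma$ with a Lagrange multiplier, using a separate argument when $v$ has zero entries (their Lemma~22). The value is $\norm{v}_\beta^2$, with $\beta=2/(3-\alpha)$.
\item It minimizes this (quasi-)norm over the positive entries of $v$ and over the negative ones, with different arguments for $\beta<1$ and $\beta>1$ (their Lemma~23).
\item For $\beta>1$, it minimizes the outcome over the numbers of positive and negative entries (also in their Lemma~23).
\end{enumerate}
For $\alpha=1$, on the other hand, there is a well-known one-line bound on the Hessian form by the Cauchy--Schwarz inequality; see, e.g., \citet{SS12}.
The contrast suggests a question.

\begin{quote}\centering\itshape
Can the sharp Tsallis constants also be obtained\\ from a single use of a classical inequality?
\end{quote}

They can, and none of the three problems has to be solved.
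For $\alpha\le2$, the lower bounds need only two facts about the mass $\norm{v}_1$ of a zero-sum vector: \emph{no entry carries more than half of it}, and \emph{some $\lfloor K/2\rfloor$ entries carry at least half of it}.
The first fact and Jensen's inequality settle $\alpha\le1$.
The second fact and H\"older's inequality settle $1<\alpha\le2$, for both parities of $K$ at once.
The whole argument is in Sections~\ref{sec:tools} and~\ref{sec:proof}.

\begin{table}[t]
\centering
\caption{The sharp constants, and how the lower bound on each is proved here.}
\label{tab:regimes}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
Regime & Constant $C_{\alpha,K}$ & Lower bound\\
\midrule
$\alpha\le1$ & $2^{1-\alpha}$ & Jensen's inequality, in \eqref{eq:low}\\[3pt]
$1<\alpha\le2$, $K$ even & $K^{1-\alpha}$ & H\"older's inequality, in \eqref{eq:mid}\\[3pt]
$1<\alpha\le2$, $K$ odd & $K^{1-\alpha}\cdot\sigma_{\alpha,K}$ & The same line \eqref{eq:mid}\\[3pt]
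$\alpha>2$, $K=2$ & $2^{1-\max\{\alpha,3\}}$ & Inspection of $\gamma_1^{\alpha-2}+\gamma_2^{\alpha-2}$\\[3pt]
$\alpha>2$, $K\ge3$ & $0$ & Nothing to prove\\
\bottomrule
\end{tabular}
\end{table}

We take from \citet{BCC26} the theorem, its extremal configurations (and with them the exponent $\beta$), and, in substance, the short treatment of $\alpha>2$.
We also share their first step, the standard reduction to the Hessian.
All of this is proved again below.
Our contribution is the direct derivation of the sharp lower bounds for $\alpha\le2$, which makes their two technical lemmas unnecessary.

\paragraph{Other Proofs of Pinsker-Type Inequalities.}
Following a second-order expansion with a classical inequality is a familiar method.
For $\alpha<1$, the estimate $\gamma_k\le1$ and Cauchy--Schwarz give the non-sharp constant $1$; see \citet[Appendix~B.3.2]{Laz26} for an argument of this kind.
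\citet[Section~5]{Sch26} applies Cauchy--Schwarz and H\"older to a second-order bound for the quantum relative entropy.
Regret bounds for multiclass losses are derived from Hessians by \citet{TZ20}, and from moduli of convexity by \citet{BT24}.
For Csisz\'ar $f$-divergences, which form a different family, see \citet{RW09} and \citet{Gil10}.
We use none of these results.

\section{The Sharp Pinsker Inequality for Tsallis Bregman Divergences}

Fix $\alpha\in\R$ and an integer $K\ge2$.
Sums with no stated range run over $k\in\{1,\dots,K\}$.
We write $\Delta^K$ for the set of probability vectors in $\R^K$, and $\ri$ for those whose entries are all positive.

\begin{definition}[Tsallis entropies]
For $p\in(0,+\infty)^K$, let
\[
    S_\alpha(p)\coloneqq\frac{\sum_k p_k^\alpha}{\alpha(1-\alpha)}\quad\text{if }\alpha\notin\{0,1\}\;,\qquad
    S_0(p)\coloneqq\sum_k\ln p_k\;,\qquad
    S_1(p)\coloneqq-\sum_k p_k\ln p_k\;.
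\]
\end{definition}

\begin{definition}[Bregman divergences]
For $p,q\in(0,+\infty)^K$, let
\[
    D_\alpha(p\Vert q)\coloneqq S_\alpha(q)-S_\alpha(p)+\langle\nabla S_\alpha(q),p-q\rangle\;.
\]
\end{definition}

On $\ri$ we have $D_1=D_{\mathrm{KL}}$, so the next theorem contains the classical Pinsker inequality.

\begin{theorem}[Beretta, Cesari, and Colomboni]\label{thm:main}
Let $C_{\alpha,K}$ be the largest $C\ge0$ for which
\[
    D_\alpha(p\Vert q)\ge\frac C2\cdot\norm{p-q}_1^2\qquad\text{for all }p,q\in\ri\;.
\]
Then
\[
    C_{\alpha,K}=
    \begin{cases}
        2^{1-\alpha} & \text{if $\alpha\le1$,}\\
        K^{1-\alpha} & \text{if $1<\alpha\le2$ and $K$ is even,}\\
        K^{1-\alpha}\cdot\sigma_{\alpha,K} & \text{if $1<\alpha\le2$ and $K$ is odd,}\\
        2^{1-\max\{\alpha,3\}} & \text{if $\alpha>2$ and $K=2$,}\\
        0 & \text{if $\alpha>2$ and $K\ge3$,}
    \end{cases}
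\]
where
\[
    \sigma_{\alpha,K}\coloneqq
    \left(\frac{(1-\frac1K)^{\frac{1-\alpha}{3-\alpha}}+(1+\frac1K)^{\frac{1-\alpha}{3-\alpha}}}{2}\right)^{3-\alpha}\;.
\]
\end{theorem}

\section{Intuition Behind the Proof of Theorem~\ref{thm:main}}

This section only explains how the proof was chosen; nothing later depends on it.

We want to bound $\sum_k v_k^2\gamma_k^{\alpha-2}$ from below, knowing the sums $\sum_k|v_k|$ and $\sum_k\gamma_k$.
These two sums are homogeneous of degree one in $(v,\gamma)$, while the Hessian form has degree $\alpha$.
At $\alpha=1$ the degrees agree, and Cauchy--Schwarz applies directly.

For $\alpha<1$ the degree is too small.
We scale $v$ so that its entries lie in $[-1,1]$, and restore the degree by replacing $v_k^2$ with the smaller quantity $|v_k|^{3-\alpha}$.
This loses nothing in the direction $(1,-1,0,\dots,0)$.

For $1<\alpha\le2$ the degree is too large, and we absorb the excess into a third factor $w_k$ in H\"older's inequality.
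Constant weights $w_k$ give the bound $K^{1-\alpha}$, with equality only if all $|v_k|$ are equal.
When $K$ is odd, no nonzero zero-sum vector is of this form, so we tune the weights to the flattest available profile $u=(|v_k|)_k$ instead.
H\"older's inequality is tight when $u_k^2\gamma_k^{\alpha-2}$, $\gamma_k$, and $w_k$ are proportional, which leads to $w_k=u_k^{2/(3-\alpha)}$.
The key point is that, after a permutation of the coordinates, these same weights work for \emph{every} direction $v$, whatever its signs and its support.

\section{Toward the Proof: Two Observations}\label{sec:tools}

We use the following classical inequalities \citep[Chapter~II]{HLP52}, in which $x,y,z$ are nonnegative vectors.
\emph{Jensen's inequality} states that $\sum_k\gamma_kx_k^r\ge(\sum_k\gamma_kx_k)^r$ for $r\ge1$ and $\gamma\in\Delta^K$.
\emph{H\"older's inequality} states that
\[
    \sum_k x_k^ay_k^bz_k^c\le\Bigl(\sum_k x_k\Bigr)^a\Bigl(\sum_k y_k\Bigr)^b\Bigl(\sum_k z_k\Bigr)^c
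    \qquad\text{for }a,b,c\ge0\text{ with }a+b+c=1\;,
\]
where a factor with exponent zero is read as $1$.
Set
\[
    T\coloneqq\Bigl\{v\in\R^K:\sum_k v_k=0,\ \norm{v}_1=2\Bigr\}\;,
    \qquad
    Q(v,\gamma)\coloneqq\sum_k v_k^2\gamma_k^{\alpha-2}\;.
\]
The first observation is the Hessian criterion for strong convexity; compare \citet[Proposition~21]{BCC26}.

\begin{proposition}[Reduction to the Hessian]\label{prop:hessian}
$4C_{\alpha,K}=\inf\{Q(v,\gamma):v\in T,\ \gamma\in\ri\}$.
\end{proposition}

\begin{proof}
For every $\alpha$, the Hessian of $-S_\alpha$ at $\gamma$ is diagonal with entries $\gamma_k^{\alpha-2}$.
Write distinct $p,q\in\ri$ as $p=q+tv$, with $v\in T$ and $t=\frac12\norm{p-q}_1$.
Taylor's theorem gives a point $\gamma$ on the segment from $q$ to $p$ with $D_\alpha(p\Vert q)=\frac{t^2}{2}Q(v,\gamma)$, that is,
\[
    \frac{2D_\alpha(p\Vert q)}{\norm{p-q}_1^2}=\frac{Q(v,\gamma)}{4}\;.
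\]
The infimum of the left side is $C_{\alpha,K}$, so $4C_{\alpha,K}\ge\inf Q$.
Conversely, fix any $q\in\ri$ and $v\in T$, and let $t\to0^+$.
Then $\gamma\to q$, so $4C_{\alpha,K}\le Q(v,q)$.
\end{proof}

\begin{lemma}[Half of the mass]\label{lem:half}
Let $v\in T$.
Then $|v_k|\le1$ for every $k$, and some $\lfloor K/2\rfloor$ of the numbers $|v_k|$ have sum at least $1$.
\end{lemma}

\begin{proof}
The positive entries of $v$ sum to $1$, and the negative entries sum to $-1$.
One of these two groups has at most $\lfloor K/2\rfloor$ members; pad it with other entries if necessary.
\end{proof}

\section{The Proof}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:hessian}, it suffices to compute $\inf Q$.
Throughout, $v\in T$ and $\gamma\in\ri$.
Let $e\coloneqq(1,-1,0,\dots,0)\in T$, so that $Q(e,\gamma)=\gamma_1^{\alpha-2}+\gamma_2^{\alpha-2}$.

\mycase{$\alpha\le1$}
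Lemma~\ref{lem:half} gives $v_k^2\ge|v_k|^{3-\alpha}$.
Hence, by Jensen's inequality,
\begin{equation}\label{eq:low}
    Q(v,\gamma)\ge\sum_k\gamma_k\Bigl(\frac{|v_k|}{\gamma_k}\Bigr)^{3-\alpha}
    \ge\Bigl(\sum_k|v_k|\Bigr)^{3-\alpha}=2^{3-\alpha}\;.
\end{equation}
As $\gamma\to(\frac12,\frac12,0,\dots,0)$, we have $Q(e,\gamma)\to2^{3-\alpha}$.
Thus $C_{\alpha,K}=2^{1-\alpha}$.

\mycase{$1<\alpha\le2$}
Put $m\coloneqq\lfloor K/2\rfloor$, $n\coloneqq\lceil K/2\rceil$, $\beta\coloneqq\frac{2}{3-\alpha}>1$, and
\[
    u\coloneqq\bigl(\underbrace{\tfrac1m,\dots,\tfrac1m}_{m},\underbrace{\tfrac1n,\dots,\tfrac1n}_{n}\bigr)\;,
    \qquad
    Z\coloneqq\sum_k u_k^\beta=m^{1-\beta}+n^{1-\beta}\;.
\]
Permuting the coordinates of $v$ and $\gamma$ together does not change $Q$.
By Lemma~\ref{lem:half}, we may therefore assume that $\sum_{k\le m}|v_k|=1+\delta$ with $\delta\ge0$.
Using first $m^{1-\beta}\ge n^{1-\beta}$, then $\beta-1=\beta\cdot\frac{\alpha-1}{2}$, and then H\"older's inequality with $\sum_k\gamma_k=1$, we get
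\begin{equation}\label{eq:mid}
\begin{aligned}
    Z&\le(1+\delta)\,m^{1-\beta}+(1-\delta)\,n^{1-\beta}
    =\sum_k|v_k|\,u_k^{\beta-1}\\
    &=\sum_k\bigl(v_k^2\gamma_k^{\alpha-2}\bigr)^{\frac12}\,\gamma_k^{\frac{2-\alpha}{2}}\,\bigl(u_k^\beta\bigr)^{\frac{\alpha-1}{2}}
    \le Q(v,\gamma)^{\frac12}\,Z^{\frac{\alpha-1}{2}}\;.
\end{aligned}
\end{equation}
Hence $Q(v,\gamma)\ge Z^{3-\alpha}$.
Equality holds for $v=(u_1,\dots,u_m,-u_{m+1},\dots,-u_K)$ and $\gamma_k=u_k^\beta/Z$, because then $v_k^2=(Z\gamma_k)^{3-\alpha}$ and $Q(v,\gamma)=Z^{3-\alpha}\sum_k\gamma_k$.
Since $4=(2^\beta)^{3-\alpha}$, we conclude that
\[
    C_{\alpha,K}=\frac{Z^{3-\alpha}}{4}
    =\left(\frac{(2m)^{1-\beta}+(2n)^{1-\beta}}{2}\right)^{3-\alpha}\;,
    \qquad\text{where }1-\beta=\frac{1-\alpha}{3-\alpha}\;.
\]
For even $K$ we have $2m=2n=K$, and this is $K^{1-\alpha}$.
For odd $K$ we have $2m=K-1$ and $2n=K+1$, and this is $K^{1-\alpha}\cdot\sigma_{\alpha,K}$.

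\mycase{$\alpha>2$, $K=2$}
Here $T=\{e,-e\}$, so $Q(v,\gamma)=\gamma_1^{\alpha-2}+\gamma_2^{\alpha-2}$.
If $\alpha\le3$, this is at least $\gamma_1+\gamma_2=1$, and it tends to $1$ as $\gamma\to(1,0)$.
If $\alpha>3$, it is at least $2^{3-\alpha}$ by convexity of $x\mapsto x^{\alpha-2}$, with equality at $\gamma=(\frac12,\frac12)$.
Thus $C_{\alpha,2}=2^{1-\max\{\alpha,3\}}$.

\mycase{$\alpha>2$, $K\ge3$}
As $\gamma\to(0,\dots,0,1)$, we have $Q(e,\gamma)\to0$.
Thus $C_{\alpha,K}=0$.
\end{proof}

\section{Conclusion}

The theorem of \citet{BCC26}, with sharp constants for every $\alpha$ and $K$, has a proof of the same shape as the Cauchy--Schwarz proof of the classical Pinsker inequality.
The estimates \eqref{eq:low} and \eqref{eq:mid} replace the minimization over base points, the separate treatment of zero entries, the minimization of $\norm{v}_\beta$, and the integer optimization over sign patterns.
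They also show where the two main regimes come from.
The dimension-free constant for $\alpha\le1$ reflects that one entry of $p-q$ carries at most half of its mass.
The parity effect for $1<\alpha\le2$ reflects that some $\lfloor K/2\rfloor$ entries carry at least half, which is more than their proportional share exactly when $K$ is odd.

\end{document}
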